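# Nucleation and Collapse in Adjusted Complete-Link Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjusted complete-link is an agglomerative method designed to find spherical clusters of unequal radii. We determine what it does on large random samples. First, we show that for any density bounded above and below on a ball in dimension $d\ge2$, the dendrogram collapses. One tiny cluster absorbs the entire sample in an unbroken run of merges, and no other cluster ever holds more than polylogarithmically many of the $n$ points. The largest merge cost has order $(n\log^{d-1}n)^{-1/d}$, up to a power of $\log\log n$, which is less than the typical distance between neighboring points. Second, we show that the method exactly recovers balls of arbitrary radii when each gap is at least one twelfth of the larger radius. Any fixed positive fraction of uniform background noise destroys this recovery.

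## 1. Introduction

An agglomerative clustering algorithm starts from singletons and repeatedly merges the cheapest pair of clusters. Kamvar, Klein and Manning (2002) related the classical merge costs to probabilistic models, and used this connection to design new costs. One of these, *adjusted complete-link*, is intended for data drawn from balls of different radii. It charges a merge only for the amount by which it increases the larger of the two diameters.

We ask what this method does on a large random sample. We know of no earlier analysis of the question. The guarantees for ordinary complete-link (Ackermann et al., 2014; Arutyunova et al., 2024; Dasgupta & Laber, 2024) are worst-case bounds for a cost that rises as clusters grow. The closest probabilistic results concern single-link. Its largest merge cost has order $(\log n/n)^{1/d}$ (Penrose, 1999). When two dense regions are separated by a sufficiently deep valley, it finds disjoint clusters holding a positive fraction of each (Hartigan, 1981; Penrose, 1995).

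Adjusted complete-link behaves like neither method, and the following heuristic suggests why. Scale the data to unit density. A cluster of diameter $w$ can absorb, at cost at most $t$, any point in a surrounding shell of volume about $tw^{d-1}$. Growth therefore gets easier as the cluster grows, and should sustain itself once $w$ exceeds $t^{-1/(d-1)}$. Reaching that size takes about $t^{-d/(d-1)}$ lucky steps. This should first happen somewhere in the sample when $t^{-d/(d-1)}\approx\log n$.

This is the critical-droplet mechanism of bootstrap percolation (Aizenman & Lebowitz, 1988; Holroyd, 2003). We borrow from that work the plan of counting droplets for one bound and planting one for the other. The new difficulty is that our process is not monotone: absorbing a point on one side of a cluster raises costs on the opposite side.

Section 2 defines the method and collects our tools. Section 3 proves the collapse and locates its threshold, with the outcome stated as theorem 4. Section 4 proves exact recovery of separated balls and discusses the effect of noise.

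## 2. Adjusted Complete-Link Clustering

The *width* $w(A)$ of a set is its diameter. Adjusted complete-link (ACL) always merges the pair of clusters minimizing

$$\Delta(A,B)=w(A\cup B)-\max\{w(A),w(B)\}.$$

Write $\mathbb B(x,r)$ for a closed ball and $|V|$ for the volume of a region. Let

$$\varphi_A(y)=\max_{a\in A}|y-a|,\qquad K_A=\{y:\varphi_A(y)\le w(A)\}.$$

The function $\varphi_A$ is convex and 1-Lipschitz, and $K_A$ is a convex set containing $A$. By Jung's theorem (1901), some $o\in\operatorname{conv}A$ has $\varphi_A(o)\le w(A)/\sqrt2$. Thus $K_A\supset\mathbb B(o,0.29\,w(A))$. We call $o$ the *center* of $A$.

We assume that no nontrivial integer combination of the pairwise distances vanishes. This holds almost surely for our samples. Greedy merging has a *restriction property*: as long as no merge joins a subset of the data to its complement, the merges inside the subset are those of the run on that subset alone.

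The *level* of a stage is the largest cost paid so far. A *record* is a merge that raises the level. An *avalanche* consists of a record and the merges that follow it before the next record.

**Lemma 1** *At every stage, all costs are positive and distinct. Within an avalanche, each merge after the first involves the cluster created by the preceding merge.*

**Proof:** Suppose all costs are positive and $A,B$ merge, with $w(A)\ge w(B)$. Suppose also that $\Delta(A\cup B,F)=0$ for another cluster $F$. If $w(F)\ge w(A\cup B)$, then already $\Delta(A,F)=0$. Otherwise $w(A\cup F)\le w(A\cup B)$, and the greedy choice forces equality. This common width exceeds $w(A)$, so two different pairs of points attain it, which is excluded.

A positive cost is a distance between the two clusters minus either zero or a distance within one of them. Hence costs are distinct. In particular, any two clusters untouched since the last record cost more to merge than that record did. ∎

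### 2.1. The Sample

Fix $d\ge2$ and a density $f$ on the unit ball with $0<\inf f\le\sup f<\infty$. Positive constants $c,C$ depend only on $d$ and these bounds, and $n$ is large.

Until section 3.4, the data is a Poisson process on $\Omega=\mathbb B(0,\rho)$, where $\rho=n^{1/d}$, with intensity $\mu(dx)=f(x/\rho)\,dx$. Put

$$\Lambda=\log n,\qquad \eta=\log\Lambda,\qquad L=7\Lambda^{22},\qquad t=(\eta^{35}/\Lambda)^{(d-1)/d}.$$

A cluster is *wide* if its width is at least $L$. Expected counts are computed with the Mecke formula (Last & Penrose, 2017).

### 2.2. Tools

**Brackets.** For $0<\delta\le s$, the convex subsets of a ball of radius $s$ have a Hausdorff $\delta$-net of size $\exp(C(s/\delta)^{(d-1)/2})$ (Bronshtein, 1976). Taking inner and outer parallel sets gives the same number of *$\delta$-brackets* $P^-\subset P^+$, with $|P^+\setminus P^-|\le C\delta s^{d-1}$. Every convex $P$ has a bracket such that $P^-\subset P\subset P^+$ and $P^+\setminus P^-$ contains the $\delta$-neighborhood of $\partial P$.

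**Local properties.** Suppose a property of a data point depends only on the data within distance $R$ and holds for an inserted point with probability at least $c$. Suppose also that two points within distance $r\le R$ never both have it. Then, for a fixed region $V$,

$$\Pr(\text{no point of }V\text{ has the property})\le\exp(-c|V|(r/R)^d).\tag{1}$$

To see this, tile space by cubes of diameter $r$. Each cube holds at most one such point, so the probability that it holds one in $V$ equals the expected number. Color the cubes with $C(R/r)^d$ colors so that cubes of one color are independent, and use the color that covers most of $V$.

**Stopping sets.** Let $\Pi$ be a Poisson process. A measurable closed set $D=D(\Pi)$ is a *stopping set* if $D(\Pi')=D(\Pi)$ whenever $\Pi'$ agrees with $\Pi$ on $D(\Pi)$. Given $\Pi\cap D$, the process outside $D$ is again Poisson (see the appendices of Baumstark & Last, 2009, and Last et al., 2023).

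Applying this to $\mathbb E\,2^{-\Pi(V)}=e^{-\mu(V)/2}$ gives $\mathbb E[2^{-\Pi(V\cap D)}e^{\mu(V\cap D)/2}]=1$. Hence, for fixed $V$,

$$\Pr\big(\mu(V\cap D)\ge2\,\Pi(V\cap D)+v\big)\le e^{-v/2}.\tag{2}$$

**Concentration.** Suppose that inserting a point $z$ changes a bounded functional $F(\Pi)$ by at most $\beta(z)\le\beta_0$, and that $\int\beta^2d\mu\le a$. Then (Wu, 2000)

$$\Pr(F-\mathbb EF>r)\le\exp\Big(-\frac r{2\beta_0}\log\Big(1+\frac{\beta_0r}a\Big)\Big).\tag{3}$$

## 3. Nucleation and Growth of Clusters

### 3.1. Small Clusters

An *$m$-clump at level $u$* is a set of $m+1$ data points of width at most $mu$.

**Lemma 2** *A cluster of $q+1$ points formed at level at most $u$ contains an $m$-clump for every $m\le q$. There is a constant $c_1$ such that, for $m\le J(u)=\lfloor c_1u^{-d/(d-1)}\rfloor$, the expected number of $m$-clumps through an inserted point is at most $e^{-m}$.*

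**Proof:** We use induction. If the wider child has $q'+1$ points, it supplies the clumps with $m\le q'$. The whole cluster has width at most $(q'+1)u$, so any $m+1$ of its points serve when $m>q'$. The expected count is at most $(C(mu)^d)^m/m!\le(Cm^{d-1}u^d)^m$. ∎

Define $t_-$ by $c_1t_-^{-d/(d-1)}=\lceil3\Lambda\rceil$. Then $\Lambda^{-1}\le t_-\le t\le\Lambda^{-1/3}$.

**Theorem 1** *With probability $1-O(n^{-2})$, no wide cluster forms at level at most $t_-$.*

**Proof:** A wide cluster would contain a $\lceil3\Lambda\rceil$-clump at level $t_-$. The expected number of these is at most $ne^{-3\Lambda}$. ∎

### 3.2. Wide Clusters

**Theorem 2** *With probability $1-O(n^{-2})$, if the first wide cluster forms at level at most $t$, then its avalanche ends with all the data in one cluster.*

**Proof:** Take clumps at level $t$, and let $J=J(t)$, which has order $\Lambda/\eta^{35}$. Call a point *safe* if it lies in no $m$-clump with $1\le m\le J$. Let $\ell_1=\Lambda^{22}$ and $\ell_2=\Lambda^{50}$. We first show that the following hold with probability $1-O(n^{-2})$.

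(G1) No ball of radius $\Lambda^{51}$ contains $\Lambda$ disjoint $J$-clumps.

(G2) Let $\ell\in\{\ell_1,\ell_2\}$, and let $P_0,\dots,P_k$, with $k\le2\Lambda$, be convex subsets of $\Omega$ lying in one ball of radius $\ell$. If $V=P_0\setminus(P_1\cup\dots\cup P_k)$ has volume at least $\ell^{d-1}\Lambda^{-3}$, then $V$ contains a safe point.

For (G1), it suffices to test $Cn$ balls of twice the radius. In each, the expected number of $J$-clumps is at most $C\Lambda^{51d}e^{-J}\le e^{-4}$. So $\Lambda$ disjoint ones occur with probability at most $e^{-4\Lambda}$.

For (G2), use $\Lambda^{-5}$-brackets to replace $V$ by its subset $P_0^-\setminus\bigcup_{i\ge1} P_i^+$, which retains at least half the volume. There are at most $Cn\exp(C\Lambda(\Lambda^5\ell)^{(d-1)/2})$ such subsets. An inserted point is safe with probability at least $1-\sum_{m\ge1}e^{-m}>0$. By (1), with $r=t$ and $R=\Lambda$, each subset fails with probability at most $\exp(-c\ell^{d-1}\Lambda^{-3-2d})$. This exponent dominates the count for $\ell\ge\Lambda^{22}$.

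Now assume (G1), (G2) and the conclusion of theorem 1, and consider the end of the avalanche. By lemma 1, exactly one cluster $A$ is wide. Every available merge costs more than $t_-$. Suppose that $A$ is not the whole sample.

Call a cluster *large* if it has more than $J+1$ points, and let $U$ be the union of the sets $K_B$ over large clusters $B$. By lemma 2, $A$ is large, and a safe point outside $U$ is a singleton. If such a point were within $t_-$ of one of these $K_B$, it could join $B$ at cost at most $t_-$. Therefore

$$\text{no safe point outside }U\text{ lies within }t_-\text{ of }U.\tag{4}$$

By (G1), a ball of radius at most $\ell_2$ meets $K_B$ for at most $\Lambda$ large clusters $B\ne A$. These sets have total volume at most $C\Lambda L^d$.

Suppose $U$ covers exactly half of a ball $Q\subset\Omega$ of radius $\ell_1$. By the relative isoperimetric inequality in a ball, the points of $Q\setminus U$ within $t_-$ of $U\cap Q$ have volume at least $ct_-\ell_1^{d-1}$. The neighborhood of a single $K_B$ accounts for at least a $1/(\Lambda+1)$ share of this volume. Then (G2) contradicts (4).

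So no such ball is exactly half covered. Since $0.29L>2\ell_1$, one of them is fully covered by $K_A$. By continuity, all of them are more than half covered.

It follows that $U$ has volume at least $c\Lambda^dL^d$ in every ball of radius $\Lambda L$ inside $\Omega$. The other clusters cannot supply this much, so every such ball meets $K_A$. By convexity, the largest ball $\mathbb B(0,r)$ contained in $K_A$ has $r\ge\rho/2$.

If $r>\rho-t_-$, then $\varphi_A\le w(A)+t_-$ throughout $\Omega$. Any other cluster could then join $A$ at cost at most $t_-$, which is impossible. So $r\le\rho-t_-$.

Choose a unit vector $u$ with $ru\in\partial K_A$. The convex set

$$\{x:\langle x,u\rangle>r,\ |x|\le r+t_-,\ |x-ru|\le\ell_2\}$$

lies in $\Omega\setminus K_A$ and within $t_-$ of $K_A$. Its volume is at least $ct_-\ell_2^{d-1}$, which is much larger than $\Lambda L^d$. After removing the other sets $K_B$ from it, (G2) again contradicts (4). ∎

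### 3.3. Intermediate Clusters

It remains to show that a wide cluster forms by level $t$. We plant a seed, and prove that it grows until it is wide. Put

$$g=t/\eta^2,\qquad s_1=(\eta^{7d}/g)^{1/(d-1)},\qquad s_2=g^{-(d+1)/(d-1)},$$

$$\gamma=t/\eta^{17},\qquad N=\lceil4s_1/\gamma\rceil,\qquad \varepsilon=t^{10d},\qquad b=70t.$$

Then $s_1<s_2<L$ and $s_1\le\eta^{16}t^{-1/(d-1)}$, so $N\le5\Lambda/\eta^2$. The seed will carry the cluster to width $s_1$, and growth beyond $s_2$ is easy. Most of the work concerns the widths in between.

#### 3.3.1. THE TAGGED PROCESS

Fix a ball $Q\subset\Omega$ of radius $5L$. Starting at its center, mark $N+1$ sites along a line, with $i$th gap $\gamma(\frac12+\frac i{4N})$. A *seed* $\Sigma=\{\sigma_0,\dots,\sigma_N\}$ has one point within $\varepsilon$ of each site. Its successive gaps are increasing and at most $\gamma$, and its width exceeds $s_1$.

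Fix a generic seed and move the origin to $\sigma_0$. Let $\Pi$ be a Poisson process of intensity $\mu$ on $Q$. Join points of $\Pi$ at distance at most $b$, and call the components *groups*. A point is *lone* if its group has size one, and *crowded* otherwise. Say that $\Pi$ is *tame* if:

- (T1) every group has at most 70 points;
- (T2) no point of $\Pi$ is within $70\gamma$ of $\Sigma$ or within $b$ of $\sigma_0$;
- (T3) every unit ball holds at most $\eta$ points of $\Pi$;
- (T4) every convex subset of $Q$ of volume at least $\eta^2$ holds a lone point.

Tameness has probability $1-o(1)$. The first three conditions fail with probabilities at most $CL^dt^{70d}$, $C(N\gamma^d+t^d)\le C/\eta$, and $CL^d(C/\eta)^\eta$, respectively. For (T4), inscribe a simplex holding a fixed fraction of the volume, shrink it by half, and round its vertices to a fine grid. This leaves $\Lambda^C=e^{C\eta}$ simplices to test. By (1), each fails with probability at most $e^{-c\eta^2}$.

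The *tagged process* on $\Sigma\cup\Pi$ is greedy merging with two kinds of permitted merge:

- The *tagged cluster* $A$, which contains $\sigma_0$, may absorb any cluster $B$ at cost $w(A\cup B)-w(A)$.
- Two untagged clusters in the same group may merge at cost $\Delta$.

Ties are broken by a fixed ordering of pairs of sets, so the restriction property still holds.

Let $A_0\subset A_1\subset\cdots$ be the successive tagged clusters and $w_0\le w_1\le\cdots$ their widths, with $\infty$ appended. A part of the next cluster to be absorbed costs no more than the whole. Hence

$$\text{while }A_j\text{ is tagged, it always has a merge of cost at most }w_{j+1}-w_j.\tag{5}$$

Let $A(s)$ be the last $A_j$ with $w_j\le s$. Define the *explored region*

$$E_s=\bigcup_{j:\,w_j\le s}\{\varphi_{A_j}\le\min(w_{j+1},s)\}.$$

It is star-shaped about the origin, and it contains $\{\varphi_{A(s)}\le s\}\supset A(s)$. Let $D_s$ consist of $E_s$ and the balls of radius $b$ about all points of the groups that meet $E_s$.

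**Lemma 3** *Every lone point in $E_s$ belongs to $A(s)$. The set $D_s$ is a stopping set, and $\Pi\cap D_s$ determines $A(s)$ and $E_s$.*

**Proof:** Let $y\in E_s$ be lone, and take the least $i$ with $\varphi_{A_i}(y)\le w_{i+1}$. Then $w_i<\varphi_{A_i}(y)\le s$, so $y$ is still a singleton when $A_{i+1}$ is formed. The greedy choice gives $w_{i+1}=\varphi_{A_i}(y)$. Distances are distinct, so $y\in A_{i+1}\subset A(s)$.

Now let $I=\Pi\cap D_s$, which is the union of the groups meeting $E_s$. Let $O$ be any configuration outside $D_s$. The run on $\Sigma\cup I\cup O$ has the same tagged clusters as the run on $\Sigma\cup I$ until it first absorbs a cluster from $O$. By (5), the width $r$ after that absorption is at most the next width in the run on $\Sigma\cup I$.

For $O=\Pi\setminus I$ we have $r>s$, because $A(s)\subset E_s$. So the run on $\Sigma\cup I$ produces the same $A(s)$ and $E_s$. For any other $O$, having $r\le s$ would put the absorbed cluster inside $E_s$, which is impossible. Thus $A(s)$, $E_s$ and $D_s$ do not depend on $O$. ∎

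#### 3.3.2. GAPS BETWEEN SUCCESSIVE WIDTHS

The shell around the tagged cluster may already have been explored and found empty, so its volume alone does not guarantee further growth. We therefore stop the process slightly earlier, and show that a fixed fraction of an unexplored shell remains available.

**Lemma 4** *For each $s\in[s_1,s_2]$, the probability that $\Pi$ is tame and no $w_j$ lies in $(s,s+g]$ is at most $e^{-c\eta^7}$.*

**Proof:** Put

$$\lambda=gs^{d-1},\qquad h=s^{-(d-1)/(d+1)},\qquad M=hs^{d-1}=(s/h)^{(d-1)/2}.$$

Then $g\le h\le1$ and $\eta^{7d}\le\lambda\le M$. We will discard a bounded number of events, each of probability at most $e^{-c\sqrt\lambda}$. Tameness is used only in deterministic deductions; we never condition on it.

*Step 1: few crowded points matter.* Let $\delta=t^{-1/(d-1)}\eta^{-5}\le s$. Both $(s/\delta)^{(d-1)/2}$ and $\delta s^{d-1}b^d$ are at most $C\lambda/\eta^3$. Let $X$ be a sufficiently large constant times $\lambda/\eta^3$.

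Consider a $\delta$-bracket in $\mathbb B(0,2s)$. If $P^+\setminus P^-$ holds $X$ crowded points, then (T1) gives $m=\lceil X/70\rceil$ disjoint pairs at distance at most $b$, each with an end in this set. Such pairs exist with probability at most $(C\lambda/\eta^3)^m/m!\le e^{-m}$. After a union bound, we may assume that

$$\text{each convex }P\subset\mathbb B(0,2s)\text{ has at most }X\text{ crowded points within }\delta\text{ of }\partial P.\tag{6}$$

For $r\le s+g$, every $y\in E_r$ is within $\delta/2$ of $A(r)$. Indeed, $y$ lies in a convex set $\{\varphi_{A_j}\le r'\}\subset E_r$ with $r'\ge w_j$. If $r'\le\delta/2$, the claim is immediate. Otherwise, take the ball of radius $0.29r'$ about the center of $A_j$ and shrink it toward $y$. This gives a ball of radius $c\delta$ in $E_r\cap\mathbb B(y,\delta/2)$. By (T4) and lemma 3, that ball holds a point of $A(r)$.

Points of $\Pi\cap D_r$ outside $A(r)$ are crowded and lie within $70b$ of $E_r$. So (6) gives

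$$\Pi\big(D_r\setminus\operatorname{conv}A(r)\big)\le X\qquad(r\le s+g).\tag{7}$$

*Step 2: an unexplored shell.* Let $s_0=s-C_0h$, with $C_0$ to be chosen. Write

$$A=A(s_0),\quad P=\operatorname{conv}A,\quad D=D_{s_0},\quad\varphi=\varphi_A,\quad H=\{\varphi\le s\}.$$

Note that $H\subset\mathbb B(0,s)$. Apply (2) to $V=Q\setminus P^+$ for each of the $e^{CM}$ $h$-brackets, with $v$ a large multiple of $M$. By (7), we may assume that $|D\setminus P|\le C_2M$, where $C_2$ does not depend on $C_0$.

We have $\varphi\le0.8s$ on the ball of radius $0.09s$ about the center of $A$. The directions $\theta$ whose rays from the origin meet this ball have measure at least $c$. On such a ray, let $y_\theta$ be the last point of $H$. Then $0.2s\le|y_\theta|\le s$. Convexity and the Lipschitz bound give

$$s-x\le\varphi(y_\theta-x\theta)\le s-0.2x\qquad(0\le x\le0.2s).$$

Let $Y_\theta=\{y_\theta+x\theta:0<x\le g/2\}$. We reject $\theta$ in two cases.

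- The segment $Y_\theta$ meets $E_{s_0}$. Since $E_{s_0}$ is star-shaped, the points $y_\theta-x\theta$ with $0<x<C_0h$ then lie in $E_{s_0}\setminus P$.
- The points $y_\theta-x\theta$ with $5C_0h\le x\le6C_0h$ all miss $P$. They then lie in $\{\varphi\le s_0\}\setminus P\subset E_{s_0}\setminus P$.

By polar coordinates, the rejected directions have measure at most $CC_2/C_0$. Fix $C_0$ so large that the remaining set $\Theta_1$ has measure at least $c$.

The set $Y=\bigcup_{\theta\in\Theta_1}Y_\theta$ misses $E_{s_0}$. So $Y\cap D$ is covered by balls of radius $b$ about points of $\Pi$ within distance 1 of $\partial H$. By (T3), $|Y\cap D|\le C\eta s^{d-1}b^d\le\lambda/\eta$.

The bounds on $|D\setminus P|$ and $|Y\cap D|$ depend only on $\Pi\cap D$. We condition on a value of $\Pi\cap D$ for which they hold.

*Step 3: many directions stay unblocked.* Say that $z\in H$ *blocks* $\theta\in\Theta_1$ if $|z-y_\theta|>s$, and let $Z_\theta$ be the set of such $z$. Since $y_\theta$ is within $Ch$ of $P$, every $z\in H$ has $|z-y_\theta|\le s+Ch$. So a blocker has the form $y_\theta-rv$, with $|v|=1$ and $s<r\le s+Ch$.

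Suppose that $\theta$ and $\theta'$ have blockers $z,z'$ with the same $v$. Label them so that $\langle y_\theta-y_{\theta'},v\rangle\ge0$. Then

$$(s+Ch)^2\ge|y_\theta-z'|^2\ge|y_\theta-y_{\theta'}|^2+s^2.$$

Hence $|\theta-\theta'|\le C\sqrt{h/s}$, and each $v$ serves a set of directions of measure at most $C/M$. Using polar coordinates about $y_\theta$,

$$\int_{\Theta_1}\mu(Z_\theta)\,d\theta\le Chs^{d-1}/M=C.$$

Therefore $\mu(Z_\theta)\le C$ on a subset $\Theta_2$ of measure at least $c$.

Let $\beta(z)$ be the measure of the directions in $\Theta_2$ that $z$ blocks, so that $\int\beta\,d\mu\le C$. Call a point of $\Pi\cap(H\setminus D)$ *heavy* if $\beta(z)>\lambda^{-1/2}$, and *light* otherwise. The number of heavy points is Poisson with mean at most $C\sqrt\lambda$. We may assume that it is at most $X$.

Let $\Theta_3\subset\Theta_2$ consist of the directions blocked by no light point. Its expected measure is at least $c$. Apply (3) to the negative of this measure, with $\beta_0=\lambda^{-1/2}$ and $a=C\lambda^{-1/2}$. We may then assume that $\Theta_3$ has measure at least $c$.

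*Step 4: the remaining points cannot close the shell.* Suppose that no $w_j$ lies in $(s,s+g]$, and let $A'=A(s)=A(s+g)$. Then $A'\subset H$ and $\{\varphi_{A'}\le s+g\}\subset E_{s+g}$.

Call the heavy points and the points of $\Pi\cap(D\setminus P)$ *special*. There are at most $2X$ of them. Let $S$ consist of the special points in $A'$, the point $\sigma_0$, and the seed point of highest index in $A'$. Every point of $A'$ lies in $P$, is light, or is within $2\varepsilon$ of $\operatorname{conv}S$.

For $\theta\in\Theta_3$, let $y'_\theta$ be the last point of the segment $[0,y_\theta]$ with $\varphi_S\le s$. Since $\varphi_S\le s$ on $P$, we have $|y'_\theta|\ge0.1s$. Light points and points of $P$ are within $s$ of both ends of the segment, and hence of $y'_\theta$. Thus $\varphi_{A'}(y'_\theta)\le s+2\varepsilon$. The radial segment of length $g/2$ beyond $y'_\theta$ therefore lies in $E_{s+g}$. If $y'_\theta\ne y_\theta$, then by convexity this segment also lies in $\{\varphi_S>s\}$.

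We next bound the volume of $E_{s+g}\cap\{\varphi_S>s\}$. Round the points of $S$ to a grid, moving each by at most $\varepsilon$. There are at most $e^{C\eta X}=e^{C\lambda/\eta^2}$ possible rounded sets $\tilde S$. For each, apply (2) to $D_{s+g}$, with $V=\{\varphi_{\tilde S}>s+\varepsilon\}$ and $v=\lambda/\eta$.

For the actual $\tilde S$, the set $V$ misses $\operatorname{conv}A'$, so (7) applies. The part of $\{\varphi_S>s\}$ outside $V$ has volume at most $CX\varepsilon s^{d-1}\le X$. We may therefore assume that

$$|E_{s+g}\cap\{\varphi_S>s\}|\le C\lambda/\eta.$$

So the directions with $y'_\theta\neq y_\theta$ have measure at most $C/\eta$.

It follows that $\Theta(S)=\{\theta\in\Theta_3:\varphi_S(y_\theta)\le s\}$ has measure at least $c$. The set $Y(S)=\bigcup_{\theta\in\Theta(S)}Y_\theta$ lies in $E_{s+g}\setminus H$. By lemma 3 it holds no lone point, so by (6) it holds at most $X$ points of $\Pi$.

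This last event is unlikely. Given $\Pi\cap(D\cup H)$, there are at most $(N+1)4^X$ candidates for $S$. For each candidate whose $\Theta(S)$ has measure at least $c$, the number of points in $Y(S)\setminus D$ is Poisson with mean at least $c\lambda$. The probability that one of these counts is at most $X$ is at most $(N+1)4^Xe^{-c\lambda}\le e^{-c\lambda/2}$. ∎

#### 3.3.3. FROM A SEED TO A WIDE CLUSTER

**Theorem 3** *With probability $1-O(n^{-2})$, ACL forms a wide cluster at level at most $t$.*

**Proof:** Apply lemma 4 at all points $s_1+ig$ of $[s_1,s_2]$. There are at most $e^{C\eta}$ of them. So with probability $1-o(1)$, $\Pi$ is tame and each interval $(s,s+g]$ contains some $w_j$. Call such a $\Pi$ *good*.

For good $\Pi$, we claim that $w_{j+1}-w_j\le t$ whenever $w_j<L$.

- If $w_j<s_1$, the first seed point outside $A_j$ can be absorbed at cost at most $\gamma$.
- If $s_1\le w_j\le s_2-g$, the gap is at most $2g$.
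- If $w_j>s_2-g$, take the largest ball in $K_{A_j}$ about the center of $A_j$, and a hyperplane supporting both sets. Increase the radius by $t$. The cap beyond the hyperplane has volume at least $ct(s_2t)^{(d-1)/2}=c\eta^{d+1}$. By (T4) it holds a lone point, which can be absorbed at cost at most $t$.

Now suppose that the actual data in $Q$ is $\Sigma\cup\Pi$ with $\Pi$ good, and that the data outside $Q$ is arbitrary. Suppose, for a contradiction, that ACL reaches a stage with no wide cluster at which all costs exceed $t$. Stop at the first such stage.

We show by induction that every cluster formed inside $Q$ and omitting $\sigma_0$ is a seed singleton or lies in one group. If two clusters of the latter kind merge, lemma 2 and (T1) bound the new width by $70t=b$. So they belong to the same group.

Suppose instead that a seed singleton merges with a cluster omitting $\sigma_0$. At every stage so far, the first seed point outside the cluster of $\sigma_0$ could have joined that cluster. The cost would have been at most its distance from its predecessor. Hence the level, including this merge, is at most $\gamma$. A partner from $\Pi$ would then lie within $70\gamma$ of $\Sigma$, contrary to (T2). A seed partner is excluded because the seed gaps increase. This completes the induction.

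Also, the cluster of $\sigma_0$ never merges with a wider cluster. The union would have width at most $b$, again contrary to (T2).

Let $I$ consist of $\Sigma$ and the groups meeting $\mathbb B(0,2L)$. The stopped run of ACL never joins $I$ to its complement. Neither does the tagged process, up to and including the merge that makes its tagged cluster wide. So both can be restricted to $I$.

On $I$, every merge made by ACL is permitted in the tagged process at the same cost, and no tagged cost is below the corresponding $\Delta$. The two runs therefore agree. The tagged process thus reaches a stage with width below $L$ and all costs above $t$. This contradicts the claim and (5).

Finally, by (T2) the data in $Q$ has at most one decomposition as $\Sigma\cup\Pi$ with $\Pi$ good. By the Mecke formula, it has one with probability at least

$$\tfrac12(c\varepsilon^d)^{N+1}\ge e^{-C\Lambda/\eta}=n^{-o(1)}.$$

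There are at least $cn/L^d$ disjoint choices of $Q$, and they are independent. All of them fail with probability at most $\exp(-n^{1-o(1)})$. ∎

### 3.4. The Dendrogram

We now return to a sample of fixed size in the unit ball.

**Theorem 4** *Let $d\ge2$. Run ACL on $n$ independent points from a density on the unit ball that is bounded above and away from zero. With probability $1-O(1/n)$, the following hold.*

*(a) The largest merge cost $\tau$ satisfies*

$$c\,(n\log^{d-1}n)^{-1/d}\le\tau\le(\log\log n)^{35}\,(n\log^{d-1}n)^{-1/d}.$$

*(b) Before the merge of cost $\tau$, every cluster has width less than $7n^{-1/d}\log^{22}n$ and at most $C\log^{22d}n$ points.*

*(c) Every later merge adds one of these small clusters to the cluster created by the preceding merge.*

**Proof:** In the Poisson model, theorems 1 and 3 place the first wide cluster in an avalanche whose record cost lies in $(t_-,t]$. By theorem 2 this avalanche is the last, so its record cost is the largest merge cost. Lemma 1 gives (c). By a Chernoff bound, every ball of radius $L$ holds at most $CL^d$ points, which gives (b).

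The total failure probability is $O(n^{-2})$. Conditioning on exactly $n$ points multiplies it by $O(\sqrt n)$. It remains only to rescale by $n^{-1/d}$. ∎

## 4. Recovering Balls of Unequal Radii

### 4.1. Separated Balls

On the data for which ACL was designed, each ball is consumed by its own avalanche. The danger is that a cluster may jump a gap, because $K_A$ can reach beyond the ball containing $A$. The next lemma limits this reach.

**Lemma 5** *Let $P$ be a compact set of positive width with $K_P\cap\mathbb B(0,1)=P$. Then $K_P\subset\mathbb B(0,\sec\frac\pi8)$.*

**Proof:** Let $w=w(P)$, and let $y\in K_P$ have maximal norm. We may assume that $|y|>1$. Put $u=y/|y|$ and $q=y-wu=\alpha u$.

An intersection of balls of radius $w$ lies inside each of its supporting balls of radius $w$. So $P\subset K_P\subset\mathbb B(q,w)$, and hence $q\in K_P$. We have $\alpha>-1$ because $w\le2$. We have $\alpha<1$ because otherwise $P$ would be the single point $u$.

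Let $T=\{p\in P:|p-q|=w\}$. Any $p,p'\in T$ satisfy $\langle p-q,p'-q\rangle\ge w^2/2$. Suppose that $u$ is outside the convex cone generated by $T-q$. Separation then gives a vector $v$ with $\langle v,u\rangle<0$ and $\langle v,p-q\rangle>0$ for all $p\in T$. Moving $q$ slightly along $v$ gives a point of $K_P\cap\mathbb B(0,1)=P$ farther than $w$ from $y$. This is impossible.

So some weighted average of points of $T$ equals $q+\beta wu$, with $1/\sqrt2\le\beta\le1$. Averaging $|p|^2\le1$ with the same weights gives

$$1\ge\alpha^2+2\beta\alpha w+w^2=\tfrac{1+\beta}2(\alpha+w)^2+\tfrac{1-\beta}2(\alpha-w)^2\ge|y|^2\cos^2\tfrac\pi8.$$

This is the required bound. ∎

**Theorem 5** *Let $\Omega_1,\dots,\Omega_k$ be balls in $\mathbb R^d$, $d\ge2$, with radii $r_i$. Suppose that $\operatorname{dist}(\Omega_i,\Omega_j)\ge\max(r_i,r_j)/12$ for $i\ne j$. Draw $n$ independent points from a density on their union that is bounded above and away from zero. With probability tending to one, the $k$-cluster stage of ACL is exactly the partition by balls.*

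**Proof:** Condition on the number of points in each ball, and apply theorem 4 to each subsample. There is a sequence $\xi_n\to0$ for which the following hold with probability tending to one. Each subsample is $\xi_n$-dense in its ball. Its own run pays at most $\xi_n$ for each merge, and never has two clusters of width at least $\xi_n$.

Suppose that the first merge between different balls occurs before all the subsamples are complete. By the restriction property, it costs at most $\xi_n$. Let $A$ be the wider of its two clusters, and rescale so that the ball containing $A$ is the unit ball.

Some $y$ with $|y|\ge13/12$ then has $\varphi_A(y)\le w(A)+O(\xi_n)$. In particular, $w(A)$ is bounded away from zero. Moreover, $A$ contains every data point $x$ of its ball with $\varphi_A(x)\le w(A)-C\xi_n$, where $C$ accounts for the rescaling. Otherwise the cluster of $x$ could join $A$ at cost zero, contrary to lemma 1.

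If this were possible for infinitely many $n$, a subsequence of the sets $A$ would have a Hausdorff limit $P\subset\mathbb B(0,1)$ of positive width. This limit contains $\{\varphi_P<w(P)\}\cap\mathbb B(0,1)$. That convex set contains the center of $P$, so its closure is $K_P\cap\mathbb B(0,1)$. Thus lemma 5 applies to $P$. But $K_P$ contains a point of norm at least $13/12>\sec\frac\pi8$, a contradiction. ∎

### 4.2. Practical Consequences

Theorem 5 supports the intended use of ACL. It places no restriction on the ratios of the radii or of the mixture weights.

The guarantee depends on the space between the balls being empty. Add any fixed positive fraction of noise, uniform on a ball containing all the $\Omega_i$. Theorem 4 now applies, and with high probability no stage has two clusters of more than $C\log^{22d}n$ points. Choosing a different number of clusters cannot repair this, and neither can pruning small branches, because the dendrogram has no two disjoint large clusters. In the same setting with sufficiently light noise, single-link still separates positive fractions of the balls (Hartigan, 1981).

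Merge costs are also a poor guide to where the dendrogram should be cut. In the setting of theorem 4, the most expensive merge in the entire run joins two tiny clusters, and every merge that follows it is cheaper.

## 5. Conclusion

Subtracting the larger width from the complete-link cost makes clusters easier to extend as they grow. We have shown that this produces a single avalanche, and have located its threshold up to a power of $\log\log n$. The avalanche recovers separated balls exactly, and it erases them under any fixed fraction of uniform noise.

The results are asymptotic, and we have not optimized the exponents 22 and 35 or the gap $1/12$. It remains open whether $\tau\,(n\log^{d-1}n)^{1/d}$ converges, and how quickly the noise fraction must vanish for recovery to survive.

## References

Ackermann, M. R., Blömer, J., Kuntze, D., & Sohler, C. (2014). Analysis of agglomerative clustering. *Algorithmica*, *69*, 184–215.

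Aizenman, M., & Lebowitz, J. L. (1988). Metastability effects in bootstrap percolation. *Journal of Physics A*, *21*, 3801–3813.

Arutyunova, A., Großwendt, A., Röglin, H., Schmidt, M., & Wargalla, J. (2024). Upper and lower bounds for complete linkage in general metric spaces. *Machine Learning*, *113*.

Baumstark, V., & Last, G. (2009). Gamma distributions for stationary Poisson flat processes. *Advances in Applied Probability*, *41*, 911–939.

Bronshtein, E. M. (1976). ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, *17*, 393–398.

Dasgupta, S., & Laber, E. (2024). New bounds on the cohesion of complete-link and other linkage methods for agglomerative clustering. *Proceedings of the 41st International Conference on Machine Learning*, 10185–10205.

Hartigan, J. A. (1981). Consistency of single linkage for high-density clusters. *Journal of the American Statistical Association*, *76*, 388–394.

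Holroyd, A. E. (2003). Sharp metastability threshold for two-dimensional bootstrap percolation. *Probability Theory and Related Fields*, *125*, 195–224.

Jung, H. (1901). Über die kleinste Kugel, die eine räumliche Figur einschliesst. *Journal für die reine und angewandte Mathematik*, *123*, 241–257.

Kamvar, S. D., Klein, D., & Manning, C. D. (2002). Interpreting and extending classical agglomerative clustering algorithms using a model-based approach. *Proceedings of the 19th International Conference on Machine Learning*.

Last, G., Peccati, G., & Yogeshwaran, D. (2023). Phase transitions and noise sensitivity on the Poisson space via stopping sets and decision trees. *Random Structures & Algorithms*, *63*, 457–511.

Last, G., & Penrose, M. (2017). *Lectures on the Poisson process*. Cambridge University Press.

Penrose, M. D. (1995). Single linkage clustering and continuum percolation. *Journal of Multivariate Analysis*, *53*, 94–109.

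Penrose, M. D. (1999). A strong law for the longest edge of the minimal spanning tree. *Annals of Probability*, *27*, 246–260.

Wu, L. (2000). A new modified logarithmic Sobolev inequality for Poisson point processes and several applications. *Probability Theory and Related Fields*, *118*, 427–438.
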